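# Bandits with Probing: Discrete Rewards and the Role of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A probing learner picks at most $k$ of $n$ arms in each round and is paid their maximum, and its benchmark is the best single arm. Under winner feedback it sees the maximum and the smallest label attaining it. On arbitrary reward arrays in $[0,1]$, the minimax regret is known to have order $\sqrt T$ at every budget $k<n$. We show that binary rewards follow a different law: for all fixed $n>k$, the minimax regret is $\Theta(T^{1/2^k})$. Each probe takes one square root, and no budget below $n$ gives bounded regret. An explicit policy has regret $O(n^2T^{1/2^k}\log(nT))$ with high probability.

For a general set of reward values, the rate is governed by one number $\Lambda$, the largest ratio of a value to its gap from a smaller value. Once $n$ exceeds an explicit threshold, the minimax regret is $\Theta(T^{1/2^h})$ with $h=\max\{1,k+1-\lceil\Lambda\rceil\}$, both on fixed arrays and under joint i.i.d. rewards. The tie rule is essential. For binary rewards and two probes, a learner-chosen order, a fixed order, and uniformly random tie-breaking give $\Theta(1)$, $\Theta(T^{1/4})$, and $\Theta(\sqrt T)$.

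**Keywords:** probing, winner feedback, discrete rewards, tie-breaking, minimax regret

## 1 Introduction

In *bandits with probing* (Bhaskara et al., 2023), the learner keeps the best of $k$ probed rewards but is compared with a single arm. Bhaskara et al. asked whether this advantage can beat $\sqrt T$ regret on adversarial rewards. Guan (2026) showed that the regret is bounded when all probed rewards are observed. Under *winner feedback*, which reveals only the maximum and its label, the same paper proves that the rate remains $\Theta(\sqrt T)$ for all fixed $n>k$.

That lower bound uses a continuum of rewards, separated by arbitrarily small amounts. Clicks, successes, and ratings have no such structure. We ask what winner feedback costs when the rewards come from a prescribed *alphabet* $\mathcal A\subseteq[0,1]$.

In ordinary bandits the alphabet does not affect the rate, because binary rewards are already hardest. With probing, binary rewards have minimax regret
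$$
\Theta(T^{1/2}),\quad \Theta(T^{1/4}),\quad \Theta(T^{1/8}),\quad\ldots\qquad\text{for }k=1,2,3,\ldots
$$
Finer alphabets follow the same sequence after a delay, which we determine (Table 1).

**Ties hide half of each comparison.** When arms $i<j$ are probed, a win by $j$ certifies that $j$ was strictly better. A win by $i$ may be a tie. Suppose that all arms succeed together in a constant fraction of the rounds. About $\sqrt T$ additional successes of arm 1 are then undetectable, so the learner must keep arm 1 even if it trails by a comparable amount. On the $\sqrt T$ rounds where it trails, the same argument applies to arm 2, with $\sqrt T$ in place of $T$. After $k$ steps the budget is exhausted (Section 6).

**Surplus pays for passing an arm.** Our policies call the smallest probed label the *anchor*. The other probes learn only from rounds in which the anchor is beaten, and so face a shorter game. The difficulty is that an arm before the anchor is not covered by this game and can be tracked only to accuracy $\sqrt T$. We therefore pass an arm only after collecting a surplus of that order over it. For binary rewards, this gives a short proof with polynomial constants (Section 4).

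On larger alphabets, a win also conceals its margin. We show that $\lceil\Lambda\rceil$ probes compensate for this uncertainty (Section 3). A system of tests and restarts then lets each further probe take a square root, with no logarithmic loss (Section 5).

**Table 1.** Minimax regret of winner feedback on fixed arrays and joint i.i.d. rewards, for fixed $n>k\ge2$. The first row is due to Guan (2026). The lower bound in the last row assumes $n-k>(L-1)(L-2)$.

| Alphabet | $\Lambda$ | Rate |
|---|---|---|
| $[0,1]$ | $\infty$ | $\Theta(\sqrt T)$ |
| $\{0,1\}$ | $1$ | $\Theta(T^{1/2^{k}})$ |
| $\{0,\frac12,1\}$ | $2$ | $\Theta(T^{1/2^{k-1}})$ |
| $\{0\}\cup\{1,\frac12,\frac14,\ldots\}$ | $2$ | $\Theta(T^{1/2^{k-1}})$ |
| $\{0,\frac1L,\ldots,1\}$ | $L$ | $\Theta(\sqrt T)$ if $k\le L$, and $\Theta(T^{1/2^{k+1-L}})$ if $k\ge L$ |

**Related work.** The closest work is Guan (2026), whose model and tie convention we use. To our knowledge, its $O(\sqrt T)$ bound was the best available for winner feedback on arbitrary arrays, even binary ones. The idea that observed surplus can prepay a later phase comes from the gate in its Section 5.1. Falck and Orton (2022) obtained $T^{1/(k+1)}$ regret with full feedback, and Bhaskara et al. (2023) obtained bounded regret in that setting.

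Binary winner feedback is the first-click feedback of cascading bandits (Kveton et al., 2015), except that the learner cannot reorder the list. Training each slot on its marginal gain is the online greedy method of Streeter and Golovin (2008) and Radlinski et al. (2008). That method needs the marginal gains in the learner's own slot order, which a fixed tie order does not reveal. Wang et al. (2024) study winner feedback for independent finite-valued arms, and Cesa-Bianchi and Papini (2026) study Plackett–Luce winners. Both compete with the best set. The classification of finite partial monitoring (Bartók et al., 2014) also uses the best action as its benchmark, so it does not apply here.

Iterated square roots occur, for a different reason, in batched bandits (Perchet et al., 2016). Resampling discarded arms at decreasing rates is familiar from Bubeck and Slivkins (2012) and Auer and Chiang (2016).

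## 2 Model and main results

An alphabet is a closed set $\mathcal A\subseteq[0,1]$ with at least two elements. A common shift of the rewards does not change the game, so we assume $0\in\mathcal A$. The learner knows $\mathcal A$. Throughout, $n>k\ge1$, $[n]=\{1,\ldots,n\}$, and $(y)_+=\max\{y,0\}$.

**Feedback.** Round $t$ has a reward vector $x_t\in\mathcal A^n$. The learner picks a nonempty $S_t\subseteq[n]$ with $|S_t|\le k$. It receives $W_t$ and observes $(J_t,W_t)$, where
$$
W_t=\max_{i\in S_t}x_{i,t},\qquad J_t=\min\{i\in S_t:x_{i,t}=W_t\}.
$$

**Rewards and regret.** The regret is
$$
R_T=\max_{q\in[n]}\ \mathbb E\sum_{t\le T}(x_{q,t}-W_t).
$$
Let $\mathcal V_T^{\rm seq}$ be its minimax value over arrays fixed in advance. Let $\mathcal V_T^{\rm joint}$ be its minimax value when the vectors $x_t$ are i.i.d. with an arbitrary law on $\mathcal A^n$. Averaging over arrays shows that $\mathcal V_T^{\rm joint}\le\mathcal V_T^{\rm seq}$.

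**The gap ratio.** Define
$$
\Lambda=\sup\Big\{\frac{w}{w-u}:u,w\in\mathcal A,\ u<w\Big\},\qquad
\lambda=\lceil\Lambda\rceil,\qquad h=\max\{1,k+1-\lambda\},
$$
with $h=1$ if $\Lambda=\infty$. Thus $\Lambda=1$ exactly when $\mathcal A$ has two elements.

**Theorem 1 (The alphabet law).** *Fix $\mathcal A$, $n$, and $k$. There is a constant $C$ such that an explicit policy, which does not know the horizon, gives*
$$
\mathcal V_T^{\rm seq}\le C\,T^{1/2^h}\qquad\text{for all }T.
$$
*If $s=k-h$ satisfies*
$$
s+\frac{s(s-1)}{n-k}<\Lambda, \tag{2.1}
$$
*then there is a constant $c>0$ such that $\mathcal V_T^{\rm joint}\ge c\,T^{1/2^h}$ for all $T$.*

Since $s<\Lambda$, condition (2.1) holds for all sufficiently large $n$. It holds for every $n>k$ if $\Lambda\le2$, if $\Lambda=\infty$, or if $k\le2$. In particular, two probes give $\Theta(T^{1/4})$ on two-valued rewards and $\Theta(\sqrt T)$ on every other alphabet. When (2.1) fails, Proposition 10 gives a weaker lower bound, and we do not determine the exponent.

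Our constant $C$ is $n^{O(n)}$ at fixed $k$. For binary rewards, a simpler policy makes it polynomial at the price of one logarithm.

**Theorem 2 (Binary rewards).** *Let $\mathcal A=\{0,1\}$ and $0<\delta<1$. An explicit policy, given $T$ and $\delta$, satisfies*
$$
\max_q\sum_{t\le T}(x_{q,t}-W_t)\le55\,n^2\,T^{1/2^k}\log\frac{44n^5T}{\delta}
$$
*with probability at least $1-\delta$, even if the rewards depend on its past actions.*

Hence $k\ge\log_2\log_2T$ probes give $O(n^2\log(nT))$ regret. We do not claim that the dependence on $n$ is optimal.

**Proposition 3 (Three tie rules).** *Fix $n>k\ge2$ and $\mathcal A=\{0,1\}$. In both reward models, the minimax regret is*

- *$\Theta(1)$ if the learner chooses the tie order in each round;*
- *$\Theta(T^{1/2^k})$ under the fixed order;*
- *$\Theta(\sqrt T)$ if the reported label is uniform among the probed maximizers.*

Section 3 sets up the recursion. Section 4 proves Theorem 2, and Section 5 proves the upper bound of Theorem 1. Section 6 proves the lower bound and Proposition 3.

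## 3 Learning above an anchor

When the anchor is beaten, the learner sees the winning value but not the anchor's value. We introduce a game with this feature built in. Round indices are suppressed from now on.

### 3.1 The floor game

The *floor game* has finitely many rounds. In each, the environment either skips the round or chooses $x\in\mathcal A^n$ and a hidden floor $z\in\mathcal A$. Its choice may depend on the entire past and on its own randomness. A skipped round is neither shown to the policy nor counted. Put
$$
v_i=x_i\mathbf 1\{x_i>z\},\qquad g_i=(x_i-z)_+ .
$$
We call $v_i$ the *visible value* and $g_i$ the *gain* of arm $i$. The policy draws $S$ with fresh randomness and earns $G=\max_{i\in S}g_i$. It observes $V=\max_{i\in S}v_i$ and, if $V>0$, the smallest label in $S$ attaining $V$. The original game is the case $z=0$.

Equal visible values have equal gains, and
$$
v_i>v_j\quad\Longrightarrow\quad \frac{v_i}{\lambda}\le g_i-g_j\le v_i-v_j. \tag{3.1}
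$$
Indeed, in this case $v_i=x_i$ and $g_i-g_j=x_i-\max\{x_j,z\}$. The subtracted term is an element of $\mathcal A$ in $[v_j,x_i)$. Since one arm attains both $V$ and $G$, (3.1) also applies to the pair $(V,G)$.

**Proposition 4 (Floor guarantee).** *Let $\lambda<\infty$, and let $h\ge1$ be any integer with $\lambda+h-1<n$. There is a constant $C_h=C_h(n,\lambda)$ such that, for every $U\ge1$, a policy $\Pi_h(U)$ with $\lambda+h-1$ probes satisfies*
$$
\mathbb E\sum(g_q-G)\le C_h\,U^{1/2^h}\Big(1+\frac{\mathbb E\sum V}{U}\Big) \tag{3.2}
$$
*for every environment and every arm $q$.*

Because the environment may skip rounds, (3.2) also holds for a copy of the policy that is started and stopped at stopping times and consulted only in some rounds.

### 3.2 Anchored rounds

Given labels $a\le m$ and a policy called the *helper*, an *anchored round with anchor $a$ and cutoff $m$* proceeds as follows. The helper proposes a set $B$, and we probe
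$$
S=\{a\}\cup\{i\in B:i\ge m\}.
$$
If $V>0$ and the winner is not $a$, we set $Y=V$ and pass the value and the label to the helper. Otherwise we pass $Y=0$.

The anchor wins every tie. The helper therefore receives exactly the feedback of the floor game with
$$
x_i'=x_i\mathbf 1\{i\ge m\},\qquad z'=\max\{z,x_a\}.
$$
Its visible value is $Y$, and its gain $G'$ satisfies
$$
G=g_a+G',\qquad Y/\lambda\le G'\le Y. \tag{3.3}
$$
An arm $q\ge m$ has gain $(g_q-g_a)_+$ in the helper's game. The helper's one-round regret against $q$ is thus $r_q=\max\{g_q,g_a\}-G$, and
$$
g_q-G=r_q-(g_a-g_q)_+ . \tag{3.4}
$$

### 3.3 Several slots pay for the hidden floor

Suppose that $\lambda$ slots each choose an arm, with repetitions allowed. Let $V_{-b}$ be the largest visible value outside slot $b$, or zero if $\lambda=1$. The next lemma is a smoothness inequality in the style of Roughgarden (2015). It bounds the regret in gains by regrets in visible values.

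**Lemma 5 (Slot inequality).** *For every arm $q$,*
$$
g_q-G\le\frac1\lambda\sum_{b=1}^{\lambda}\big(\max\{v_q,V_{-b}\}-V\big).
$$

*Proof.* If $v_q\ge V$, the right side equals $v_q-V$, and (3.1) applies. If $v_q<V$, a summand is nonzero only for a slot that uniquely attains $V$. The right side is then at least $-V/\lambda$, while (3.1) gives $g_q-G\le-V/\lambda$. ∎

*Proof of Proposition 4 for $h=1$.* Each slot runs an independent copy of Exp3, with exploration rate $\varepsilon=1/(4\sqrt U)$ and observed reward $V$. Given the other slots' draws, slot $b$ faces the reward vector $y_j=\max\{v_j,V_{-b}\}$. Let $\hat y$ be its unbiased importance-weighted estimate. The proof of Theorem 3.1 in Auer et al. (2002) gives, on every path and for every $j$,
$$
\sum V\ge(1-\varepsilon)\sum\hat y_j-\frac{n\log n}{\varepsilon}-(e-2)\frac{\varepsilon}{n}\sum\sum_{i\in[n]}\hat y_i .
$$
Put $F=\mathbb E\sum V$ and $F^*=\max_j\mathbb E\sum y_j$. Taking expectations gives $F^*-F\le2\varepsilon F^*+n\log n/\varepsilon$. Since $2\varepsilon\le1/2$,
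$$
F^*-F\le F/\sqrt U+8n\log n\,\sqrt U .
$$
Average over the slots and apply Lemma 5. ∎

## 4 Binary rewards: a square root for every probe

For binary rewards, $g=v$, and an anchored round reveals the anchor's gain. We can therefore choose the anchor with a bandit policy, provided that new arms are admitted in tie order.

### 4.1 An urn for rare successes

We use a linear reward–inaction rule (see Narendra and Thathachar, 1989) with a lower barrier. The *urn* on $m\le n$ arms with mass $M\ge4n$ keeps weights $c_i\ge2$ summing to $M$, initially equal. It plays $i$ with probability $c_i/M$. After a failure nothing changes. After a success, it adds one to the played weight and then multiplies every $c_i-2$ by
$$
\beta=\frac{M-2m}{M-2m+1},
$$
which restores the total mass.

**Lemma 6 (Urn bound).** *Let $N$ and $N_q$ count the successes so far of the urn and of one of its arms $q$. With probability at least $1-Me^{-\ell}$, at all times,*
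$$
N_q-N\le M\ell+4nN/M .
$$

*Proof.* Let $\phi=1/(c_q-1)\in[1/M,1]$. The addition step multiplies $\phi$ by $1-1/c_q$ with probability $v_qc_q/M$, and otherwise leaves it unchanged. Its expected factor is $1-v_q/M$. The shrinking step multiplies $\phi$ by at most $1/\beta$. Hence $\phi\,\beta^N(1-1/M)^{-N_q}$ is a nonnegative supermartingale that starts at most at one.

By Ville's inequality, it stays below $e^\ell/M$ with the stated probability. Taking logarithms gives
$$
\frac{N_q}{M}\le\ell+N\log\frac1\beta\le\ell+\frac{N}{M-2m}.
$$
Finally, $2m/(M-2m)\le4n/M$. ∎

### 4.2 Admitting arms in tie order

*Proof of Theorem 2.* Set
$$
\ell=\log(44n^5T/\delta),\qquad Q=121n^3\ell,\qquad U_0=\max\{T,Q\},\qquad U_{l+1}=\sqrt{QU_l},
$$
and put $b_l=5\sqrt{nU_l\ell}$. The policy has layers $l=0,\ldots,k-1$, and layer $0$ plays the original game. Urns in layer $l$ have mass $M_l=4\sqrt{nU_l/\ell}$, which lies in $[4n,44n^2T]$.

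The last layer is a single urn on $[n]$. Every other layer $l$ passes through stages $m=1,\ldots,n+1$. In stage $m$, a fresh urn on the arms with labels at most $m$ chooses the anchor. The cutoff is $m$, and the helper is layer $l+1$, which is never restarted. The stage is complete when the helper has won $\lceil2b_l\rceil$ times during it. In stage $n+1$ the helper cannot win.

Layer $l+1$ thus has at most $n\lceil2b_l\rceil\le U_{l+1}$ successes, and layer $0$ has at most $U_0$. There are at most $n^2$ urns. By Lemma 6 and a union bound, with probability at least $1-\delta$, every urn in every layer $l$ has regret at most $b_l$ against each of its arms at all times. We work on this event.

We claim that every layer has regret at most $b_{k-1}$ in its own game, against every arm and at all times. This holds for the last layer. Assume it for layer $l+1$, and fix $q$. While layer $l$ is in stages $m\le q$, the claim follows from (3.4).

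Suppose instead that stage $q$ is complete. The stages before $q$ contribute at most $b_{k-1}$, again by (3.4). From stage $q$ onward, there are $p\ge1$ complete stages and at most one incomplete stage. Each of their urns contains $q$. By (3.3), these stages contribute at most
$$
(p+1)b_l-2pb_l\le0.
$$
This proves the claim. It remains to note that
$$
b_{k-1}=55n^2\ell\,(U_0/Q)^{1/2^k}\le55n^2\ell\,T^{1/2^k}.\qquad∎
$$

## 5 One more probe on every alphabet

We now construct $\Pi_h$ from $\Pi_{h-1}$ for $h\ge2$. A single bandit policy can no longer choose the anchor, because the anchor's gain is hidden. We instead keep one default anchor and test the earlier arms against it. A successful test restarts the policy.

### 5.1 Runs, stages, and levels

Put $\alpha=2^{-h}\le1/4$, $R=U^\alpha$, and $\Gamma=12\lambda n^2$. Let $E=\lceil\log_4(\sqrt U/R)\rceil$. For $m\in[n]$ and integers $0\le e\le E$, define
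$$
L_m=\Gamma^{3(n-m)}\sqrt U,\qquad K_{m,e}=2^{-e}\,\Gamma L_m,\qquad
\rho_e=\frac{4^{-e}}{4n},\qquad H=\frac{2^{-E}\sqrt U}{3\lambda}.
$$

**Algorithm 1: the policy $\Pi_h(U)$.** Play consecutive *runs*, each starting afresh in stage $m=1$.

1. On entering stage $m$, start a *main helper* $\Pi_{h-1}(L_m)$. Put every arm $j<m$ at *level* $e_j=0$.
2. Whenever $j$ enters a level $e$, set $Z_j=0$ and give $j$ a new *test helper*. For $e<E$ this is a fresh $\Pi_{h-1}(\Gamma K_{m,e})$. For $e=E$ it always proposes $\{m\}$.
3. Draw the type of each round. For every $j<m$, the round is a *test of $j$* with probability $\rho_{e_j}$ and a *control for $j$* with the same probability. With the remaining probability it is neither.
4. Play an anchored round with cutoff $m$. A test of $j$ uses anchor $j$ and its test helper. Every other round uses anchor $m$ and the main helper.
5. Add $V$ to $Z_j$ after a test of $j$. Subtract $V$ from $Z_j$ after a control for $j$.
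6. Apply the first of these rules whose condition holds, if any.
   - *Alarm.* If some $Z_j\ge K_{m,e_j}$, end the run.
   - *Expiry.* If the run has $\sum V\ge U$, end the run.
   - *Advance.* If the main helper has $\sum Y\ge L_m$, enter stage $m+1$.
   - *Slowdown.* If $e_j<E$ and the test helper of $j$ has $\sum Y\ge\Gamma K_{m,e_j}$, move $j$ to level $e_j+1$.

Stage $n$ never advances, since its main helper has $Y=0$. In every round, the anchor is $m$ with probability at least $3/4$.

A helper $\Pi_{h-1}(B)$ collects visible value at most $B+1\le2B$. By induction, its expected regret against any arm, conditional on its starting history, is at most
$$
\psi(B)=3C_{h-1}B^{2\alpha}. \tag{5.1}
$$

It suffices to prove (3.2) for $U\ge U_0(n,\lambda,h)$. For smaller $U$, use $\Pi_h(U_0)$ and multiply $C_h$ by $U_0^\alpha$. The choice of $E$ gives
$$
4^{-E}\le R/\sqrt U,\qquad K_{m,e}\ge3\lambda H\ge\tfrac12U^{1/8}R. \tag{5.2}
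$$
Since $2\alpha\le1/2$, we may therefore assume for all $m$ and $e$ that
$$
K_{m,e}\ge1,\qquad\psi(L_m)\le L_m,\qquad\lambda\,\psi(\Gamma K_{m,e})\le K_{m,e}. \tag{5.3}
$$

### 5.2 The cost of the helpers

Fix a stage $m$ and condition on the history at its start. Until Section 5.5, unmarked sums run over this stage. Write $K_e=K_{m,e}$ and
$$
D=\max_{i\ge m}v_i-v_m\ge0.
$$
For given $j$ and $e$, the sums $\sum_{\rm lev}$, $\sum_{\rm test}$, and $\sum_{\rm ctrl}$ run over all rounds, the tests of $j$, and the controls for $j$, while $j$ is at level $e$. The type of a round is drawn after the environment moves. Hence every bounded function $f$ of $(x,z)$ satisfies
$$
\mathbb E\sum_{\rm test}f=\mathbb E\sum_{\rm ctrl}f=\rho_e\,\mathbb E\sum_{\rm lev}f. \tag{5.4}
$$
We also have
$$
V\le\max\{v_j,v_m+D\}\ \text{ in a test of }j,\qquad v_m\le V\le v_m+D\ \text{ when the anchor is }m. \tag{5.5}
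$$

**Lemma 7 (Helper cost).** *We have $\mathbb E\sum D\le4\lambda nL_m$. There is a constant $A=A(n,\lambda,h)$ such that, against each $q\ge m$, the main helper has expected regret at most $AR$, and so do the test helpers in total.*

*Proof.* Apply (5.1) to the main helper and an arm $i>m$. By (3.3) and (5.3),
$$
\tfrac34\,\mathbb E\sum(g_i-g_m)_+\le2L_m+\psi(L_m)\le3L_m.
$$
By (3.1), $D\le\lambda\sum_{i>m}(g_i-g_m)_+$. This proves the first claim.

The main helper costs at most $\psi(L_m)$. The test helpers at levels below $E$ cost at most $n\sum_{e\ge0}\psi(2^{-e}\Gamma^2L_m)$. Both quantities are bounded by a constant times $(\sqrt U)^{2\alpha}=R$.

At level $E$, a test has $r_q\le(g_q-g_m)_+\le D$. By (5.4) and (5.2), these tests cost at most $n\rho_E\,\mathbb E\sum D\le\lambda n\Gamma^{3n}R$. ∎

By (5.2), we may enlarge $U_0$ so that
$$
4nAR\le H. \tag{5.6}
$$

### 5.3 Passed arms recover little

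A slowdown shows that the tested arm has often been beaten. Its loss at one level pays for what it could gain, without raising an alarm, at the next.

**Lemma 8 (Recovery bound).** *Every $j<m$ satisfies $\mathbb E\sum(g_j-g_m)\le13n\Gamma L_m$.*

*Proof.* We first show that, in a test of $j$,
$$
G-g_m\le V-v_m+\lambda(r_m+D). \tag{5.7}
$$
If $V\ge v_m$, then (3.1) gives $G-g_m\le V-v_m$. Together with (5.5), it also gives $-r_m\le V-\max\{v_j,v_m\}\le D$. If $V<v_m$, the left side of (5.7) is negative. The right side is nonnegative, because $r_m=g_m-G\ge v_m/\lambda$.

Let $p_e$ be the probability that $j$ enters level $e$, so that $p_0=1$ and $p_{E+1}=0$. Let $Z=\sum_{\rm test}V-\sum_{\rm ctrl}V$ be the final value of $Z_j$ at this level. The alarm rule gives $Z\le K_e+1\le2K_e$. By (5.4) and (5.5),
$$
\mathbb E\sum_{\rm test}(V-v_m)=\mathbb EZ+\mathbb E\sum_{\rm ctrl}(V-v_m)\le2K_ep_e+\rho_e\,\mathbb E\sum_{\rm lev}D.
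$$
Next, $\lambda\,\mathbb E\sum_{\rm test}r_m\le K_ep_e$. This follows from (5.1) and (5.3) when $e<E$, and from $r_m=0$ when $e=E$. Finally, the slowdown rule gives $\mathbb E\sum_{\rm test}Y\ge\Gamma K_ep_{e+1}$.

By (3.3), $g_j\le G-Y/\lambda$ in a test of $j$. Combining this with (5.7), (5.4), and the three estimates yields
$$
\mathbb E\sum_{\rm lev}\big(g_j-g_m-(\lambda+1)D\big)
\le\frac{K_e}{\rho_e}\Big(3p_e-\frac\Gamma\lambda p_{e+1}\Big)
\le12n\Gamma L_m\big(2^ep_e-2^{e+1}p_{e+1}\big).
$$
Here we used $K_e/\rho_e=2^e\cdot4n\Gamma L_m$ and $\Gamma/\lambda\ge6$. The right side telescopes over $e$ to $12n\Gamma L_m$. By Lemma 7, $(\lambda+1)\mathbb E\sum D\le8\lambda^2nL_m\le n\Gamma L_m$. ∎

### 5.4 Alarms pay for restarts

Let $a$ denote the anchor of each round. Call an alarm in stage $m$ *paid* if
$$
\sum(g_a-g_q)_+\ge H\qquad\text{for every }q\ge m.
$$
This notion is used only in the analysis.

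**Lemma 9 (Unpaid alarms).** *Given the history at its start, a run ends in an unpaid alarm with probability at most $1/2$.*

*Proof.* Fix a stage $m$, an arm $j<m$, and a level $e$. In a test of $j$, every $q\ge m$ satisfies
$$
V-v_m\le\lambda(g_j-g_q)_++D.
$$
Indeed, if $v_j>v_q$, then $v_j\le\lambda(g_j-g_q)$ by (3.1). Otherwise $v_j\le v_m+D$. In both cases, (5.5) gives the inequality.

Controls have $V\ge v_m$, so the final value $Z$ of $Z_j$ at this level obeys
$$
Z\le\lambda\sum_{\rm test}(g_j-g_q)_++\sum_{\rm test}D+M,\qquad M=\sum_{\rm test}v_m-\sum_{\rm ctrl}v_m.
$$
If $j$ raises an unpaid alarm at this level, then $Z\ge K_e$, while for some $q$ the first term is below $\lambda H\le K_e/3$. One of the other two terms is then at least $K_e/3$.

For the second term, Markov's inequality, (5.4), and Lemma 7 give
$$
\sum_e\mathbb P\Big(\sum_{\rm test}D\ge\frac{K_e}3\Big)\le\frac{3\,\mathbb E\sum D}{4n\Gamma L_m}\le\frac{3\lambda}{\Gamma}.
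$$
The third term is a sum of martingale differences, with $\mathbb EM^2\le2\rho_e\,\mathbb E\sum_{\rm lev}v_m$. The expiry rule and (5.5) give $\mathbb E\sum v_m\le\frac43(U+1)\le3U$. The ratio $\rho_e/K_e^2$ does not depend on $e$, so Chebyshev's inequality yields
$$
\sum_e\mathbb P\Big(M\ge\frac{K_e}3\Big)\le\frac{18\cdot3U}{4n\Gamma^2L_m^2}\le\frac{14}{n\Gamma^2}.
$$
There are at most $n^2$ pairs $(j,m)$, and $3\lambda n^2/\Gamma+14n/\Gamma^2\le1/2$. ∎

### 5.5 Summing over stages and runs

*Proof of Proposition 4 for $h\ge2$.* Fix $q$, and let $\Delta_m$ be the regret against $q$ in stage $m$ of one run. We first condition on the start of that stage.

For $m<q$, (3.4) and Lemma 7 give
$$
\mathbb E\Delta_m\le2AR-H\,\mathbb P(\text{paid alarm in stage }m).
$$
For $m=q$, the main helper has $r_q=-G'\le-Y/\lambda$. Hence
$$
\mathbb E\Delta_q\le AR-H\,\mathbb P(\text{paid alarm in stage }q)-\frac{L_q}{\lambda}\,\mathbb P(\text{stage }q\text{ advances}). \tag{5.8}
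$$
For $m>q$, write $g_q-G=(g_q-g_m)+(g_m-G)$. Apply Lemma 8 to the first part and (5.8), with comparator $m$, to the second. Since $AR\le H\le L_m$,
$$
\mathbb E\Delta_m\le14n\Gamma L_m.
$$
The stages after $q$ occur only if stage $q$ advances. Their total conditional cost is at most
$$
14n\Gamma\sum_{m>q}L_m\le\frac{28nL_q}{\Gamma^2}\le\frac{L_q}{2\lambda}.
$$
Half of the last term in (5.8) covers this cost. The other half covers a charge of $H$ for a paid alarm after stage $q$, because $H\le L_q/(2\lambda)$. Conditional on the start of the run, we obtain
$$
\mathbb E\sum_m\Delta_m\le2nAR-H\,\mathbb P(\text{the run ends in a paid alarm}). \tag{5.9}
$$

Now let $N$ count the runs begun in the whole game. Let $N_{\rm p}$ and $N_{\rm u}$ count the paid and unpaid alarms. At most $\sum V/U$ runs expire, so
$$
N\le1+\frac{\sum V}{U}+N_{\rm p}+N_{\rm u}.
$$
Lemma 9 gives $\mathbb EN_{\rm u}\le\mathbb EN/2$, and therefore $\mathbb EN\le2(1+\mathbb E\sum V/U+\mathbb EN_{\rm p})$. Summing (5.9) over runs and using (5.6),
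$$
\mathbb E\sum(g_q-G)\le2nAR\,\mathbb EN-H\,\mathbb EN_{\rm p}\le4nAR\Big(1+\frac{\mathbb E\sum V}{U}\Big).\qquad∎
$$

*Proof of the upper bound in Theorem 1.* If $h=1$, use single-arm Exp3 with the doubling trick. Otherwise $k=\lambda+h-1$. Split time into blocks of lengths $1,2,4,\ldots$, and run $\Pi_h(2^i)$ with floor zero on the block of length $2^i$. By (3.2), this block, or any prefix of it, costs at most $2C_h2^{i/2^h}$ against each arm. The geometric sum is $O(T^{1/2^h})$. ∎

## 6 The learning cost of a fixed order

### 6.1 A staircase of undetectable advantages

The hard family has two parts. A staircase forces the learner to keep the first $k-s$ arms. Hidden margins then prevent the other $s$ probes from covering the remaining arms.

**Proposition 10 (Staircase bound).** *Let $s\in\{0,\ldots,k-1\}$ be any integer satisfying (2.1). There is a constant $c>0$ such that $\mathcal V_T^{\rm joint}\ge c\,T^{1/2^{k-s}}$ for all $T$.*

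This contains the lower bound of Theorem 1. The choice $s=0$ is always allowed, so no alphabet admits bounded regret.

*Proof.* In this proof, write $h=k-s$ and $N=n-h$, and call the $N$ arms after $h$ the *tail*. The left side of (2.1) equals $s(N-1)/(N-s)$. We can therefore choose $u<w$ in $\mathcal A$ such that, with $\gamma=(w-u)/w$,
$$
\zeta:=\frac{N-s-\gamma s(N-1)}{N}>0.
$$
Set
$$
\kappa=\frac{\zeta}{2(k+1)^3},\qquad\theta_0=\frac14,\qquad\theta_l=\kappa^2\sqrt{\frac{\theta_{l-1}}T},\qquad\varphi=\frac{\theta_h}n .
$$
Then $T\theta_l=\kappa^4\big(T/(4\kappa^4)\big)^{1/2^l}$. In particular, $\theta_l$ decreases in $l$, and $T\theta_h\ge\kappa^4T^{1/2^h}$.

**The laws.** The reference law $P_0$ has the following atoms.

- For $l=0,\ldots,h-1$, with mass $\theta_l$: arms $1,\ldots,l$ pay $0$ and all others pay $w$.
- For each tail arm $i$, with mass $\varphi$: arm $i$ pays $w$ and all others pay $u$. This is the *private atom* of $i$.
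- With mass $1/4$: all arms pay $u$.
- With the remaining mass, which is at least $1/4$: all arms pay $0$.

There is one alternative $P_q$ for each arm $q$. It moves some mass to the vector in which $q$ pays $w$ and all others pay $0$. For $q\le h$, it takes mass $\theta_q/\kappa$ from the zero vector. For a tail arm $q$, it takes the whole private atom of $q$.

**Information.** Fix an action $S$. First let $q\le h$. If $q\notin S$, the feedback laws under $P_q$ and $P_0$ agree. If $q\in S$, mass $\theta_q/\kappa$ moves from the outcome $(\min S,0)$ to the outcome $(q,w)$. Under $P_0$, the first has probability at least $1/4$. The second has probability at least $\theta_{q-1}$, because $q$ wins the tie on the staircase atom $l=q-1$. The chi-square divergence from the reference is thus at most
$$
\frac{2\theta_q^2}{\kappa^2\theta_{q-1}}=\frac{2\kappa^2}{T}.
$$
Now let $q$ be a tail arm. If $q\in S$, the feedback laws agree. Otherwise mass $\varphi$ moves from $(\min S,u)$ to $(\min S,0)$. Both have reference probability at least $1/4$, so the divergence is at most $8\varphi^2\le2\kappa^2/T$.

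Relative entropy is bounded by chi-square divergence. By the chain rule and Pinsker's inequality, the transcript laws of any policy under $P_q$ and $P_0$ are within total variation distance $\kappa$.

**Omitting a staircase arm.** Fix a policy. For $q\le h$, let $f_q$ be the expected fraction of rounds omitting $q$ under $P_0$. Under $P_q$, arm $q$ can be beaten only on the private atoms and the staircase atoms $l\ge q$. Their total mass is at most $k\theta_q$. The expected one-round regret of $S$ against $q$ is therefore at least
$$
\frac{w\theta_q}{\kappa}\big(\mathbf 1\{q\notin S\}-k\kappa\big).
$$
If some $f_q\ge(k+2)\kappa$, then the regret under $P_q$ is at least $wT\theta_q\ge wT\theta_h$, and we are done.

**Keeping the staircase.** Otherwise, under $P_0$, the expected fraction of rounds omitting some arm of $[h]$ is at most $k(k+2)\kappa$. For a tail arm $q$, the expected one-round regret of $S$ against $q$ under $P_q$ is at least $w\varphi\,c_q(S)$, where
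$$
c_q(S)=\mathbf 1\{q\notin S\}-\gamma\,\big|\{i\in S:i>h,\ i\ne q\}\big|\in[-k,1].
$$
If $S$ contains $\sigma$ tail arms, the average of $c_q(S)$ over the tail is $(N-\sigma-\gamma\sigma(N-1))/N$. When $S\supseteq[h]$, we have $\sigma\le s$, and this average is at least $\zeta$.

The other rounds lower the time average by at most $(k+1)k(k+2)\kappa$. Changing the measure from $P_0$ to $P_q$ lowers it by at most $(k+1)\kappa$. The regret, averaged over the tail alternatives, is thus at least
$$
wT\varphi\big(\zeta-(k+1)^3\kappa\big)=\frac{w\zeta}{2n}\,T\theta_h.
$$
Both cases give the claim with $c=w\zeta\kappa^4/(2n)$. ∎

### 6.2 Chosen and random tie orders

*Proof of Proposition 3.* The fixed order is covered by Theorem 1.

**Chosen order.** Guan (2026, Section 5) gives a policy that probes at most two arms, observes only the difference of their rewards, and has regret at most $32n$ on every fixed array. Run this policy. Whenever it probes two arms, place a uniformly random one of them last in the tie order. If the last arm wins, the difference is known, and we report it. Otherwise we report zero.

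A nonzero difference is reported with probability exactly $1/2$. The reports thus have the law of the exact differences on the array $(\xi_tx_t)$, where the $\xi_t$ are independent fair bits. Since $S_t$ is independent of $\xi_t$, the expected regret against any arm on that array is half the regret on $x$. Hence $R_T\le64n$. For the lower bound, let one uniformly random arm always pay one and all others pay zero. The first round costs at least $(n-k)/n$, and no round has negative regret.

**Random ties.** Exp3 gives the upper bound. For the lower bound, let $P_0$ put mass $1/2$ on each of the all-zero and all-one vectors. Let $P_q$ move mass $\varepsilon=1/(2n\sqrt{nT})$ from the zero vector to the vector in which only $q$ succeeds.

Under $P_0$, each of the $2|S|$ outcomes has probability $1/(2|S|)$. The one-round chi-square divergence is therefore at most $2(|S|+1)\varepsilon^2\le2n\varepsilon^2$, and the transcript laws are within total variation distance $1/(2n)$. Some arm $q$ is omitted in an expected fraction at least $1/n$ of the rounds under $P_0$. Under $P_q$, this arm is never beaten, and each omission costs $\varepsilon$. The regret is at least $\varepsilon T/(2n)=\Omega(\sqrt T)$. ∎
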